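# Optimal Pareto Kernels and the Minimax Hypervolume Regret of Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalarization methods are popular because their actions can be chosen in parallel, but it has not been known how many such actions are needed when the objectives themselves are uncertain. We answer this question for $k$ linear objectives on an arbitrary action set in $\mathbb R^d$. For every $d\ge k+(k-1)2^{k+2}$, one set of $\epsilon^{-\gamma-o(1)}$ actions approximates the Pareto frontier of every choice of objectives to within $\epsilon$, where
$$\gamma=k-1+(1-2^{-k})(d-k).$$
A matching construction shows that this exponent is exact, even if only the hypervolume must be approximated. The case $k=1$ is the classical exponent $(d-1)/2$ for $\epsilon$-kernels. As a consequence, we determine the exponent of the minimax hypervolume regret of stochastic linear bandits at every noise level. For two objectives, unit noise and $d\ge18$, the regret is $T^{-1/2-2/(3d-2)+o(1)}$, and two parallel batches attain it. Our proof also gives the sharp exponent in the minimal distance problem for points and flats of codimension $k$, in the same range of dimensions.

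## 1 Introduction

A multiobjective optimizer returns a set of actions, and the standard measure of its quality is the volume that their objective vectors dominate. Golovin and Zhang [9] expressed this hypervolume as an average of scalarizations. Zhang [16] showed that the maximizers of $T$ random scalarizations have hypervolume regret $O(T^{-1/(k+1)})$, and that in the worst case every set of $T$ points has regret $\Omega(T^{-1/(k-1)})$. Both statements concern known objectives.

**Linear Bandits.** For unknown linear objectives observed with noise, Zhang [16] proved a regret bound of $\tilde O(dT^{-1/2}+T^{-1/(k+1)})$. With two objectives, this leaves the minimax rate anywhere between $T^{-1}$ and $T^{-1/3}$. Later work on hypervolume regret has considered finitely many arms [10, 15]. Since hypervolume regret credits every action played, a learner can hedge against the uncertainty that remains in its estimates. The minimax rate therefore depends on how cheaply one set of actions can serve many possible objectives.

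**Oblivious Designs.** For one linear objective, the answer comes from polytope approximation [5, 8]. An $\epsilon$-kernel of $O(\epsilon^{-(d-1)/2})$ points nearly maximizes every linear function [1, 2], and hence every linear scalarization. For $k$ fixed objectives, a grid gives an approximate Pareto set of size $O(\epsilon^{-(k-1)})$ [12]. Neither result handles unknown objectives together with the nonconvex parts of the frontier. There, the obvious method is a net of $O(\epsilon^{-d})$ actions.

**Incidence Geometry.** When two objectives are opposite, matching an action means finding another action close to a hyperplane through it. In the plane this is the minimal distance problem. Cohen, Pohoata and Zakharov [6] proved its upper bound with the high–low method, which goes back to Roth [14]. Pohoata [13], building on [11], proved that their exponent is sharp, and raised the question of higher dimensions.

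### 1.1 Our Contributions

Throughout, put
$$\gamma=k-1+(1-2^{-k})(d-k),\qquad d_0(k)=k+(k-1)2^{k+2}.$$

**Pareto Kernels.** We determine the exact exponent of fully oblivious multiobjective optimization.

**Theorem 1** (Informal Restatement of Theorems 3 and 5). *For $d\ge d_0(k)$, one can choose $T$ actions without seeing the objectives so that the hypervolume regret is at most $T^{-1/\gamma+o(1)}$ for all linear objectives simultaneously. For some action sets, no choice achieves a better exponent.*

**Linear Bandits.** Combining a kernel with one batch of estimation is optimal at every noise level.

**Theorem 2** (Informal Restatement of Theorem 7). *For $d\ge d_0(k)$ and unit noise, the minimax hypervolume regret is $T^{-1/2-2/(3d-2)+o(1)}$ when $k=2$, and $T^{-1/(k-1)+o(1)}$ when $k\ge3$.*

The unit-noise rate for $k\ge3$ is elementary. Kernels are needed for $k=2$, and for every $k$ once the noise is large.

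In summary:

- We prove that Pareto kernels of size $\epsilon^{-\gamma-o(1)}$ exist and are found by a greedy algorithm.
- We give a matching hypervolume lower bound, valid for all $d>k$.
- We determine the minimax exponent for linear bandits, from noiseless feedback to no feedback.
- We determine the exponent of the minimal distance problem in codimension $k$ for $d\ge d_0(k)$.

All results are for fixed $d$ and $k$. The upper bound uses compactness, so its $o(1)$ term is not explicit, and we do not determine the exponent for $d<d_0(k)$. Some condition exponential in $k$ is necessary, because the formula is false for $d<2^k+k-2$.

## 2 Problem Setting and Notation

The action set $\mathcal A$ is a known compact subset of the unit ball of $\mathbb R^d$. An objective matrix $\Theta\in\mathbb R^{k\times d}$ is *admissible* if its rows have norm at most 1. For $S\subseteq\mathcal A$, define
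$$\mathcal{HV}(\Theta S)=\operatorname{vol}\{y\ge-2\cdot\mathbf 1:\ y\le\Theta a\text{ for some }a\in S\},$$
where inequalities are coordinatewise. The *hypervolume regret* of $S$ is $\mathcal{HV}(\Theta\mathcal A)-\mathcal{HV}(\Theta S)$.

In the bandit problem, the learner plays $a_t\in\mathcal A$ and observes $\Theta a_t$ plus independent $N(0,\sigma^2I)$ noise. Let $R^\star(T,\sigma)$ be the supremum over $\mathcal A$, of the infimum over learners, of the supremum over admissible $\Theta$, of the expected regret of $\{a_1,\dots,a_T\}$. The value $\sigma=\infty$ means that there is no feedback.

Implicit constants may depend on $d$, $k$ and other fixed parameters. Logarithms have base 2.

**Definition.** A set $S\subseteq\mathcal A$ is a **Pareto $\epsilon$-kernel** if, for every admissible $\Theta$ and every $a\in\mathcal A$, some $a'\in S$ satisfies $\Theta a'\ge\Theta a-\epsilon\mathbf 1$.

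A kernel nearly maximizes every monotone Lipschitz scalarization of every admissible $\Theta$. Translating the dominated region by $-\epsilon\mathbf 1$ shows that its hypervolume regret is at most $k3^{k-1}\epsilon$.

## 3 Pareto Kernels

**Theorem 3** (Kernel Upper Bound). *Let $k\ge1$, $d\ge d_0(k)$ and $\eta>0$. For $0<\epsilon\le1$, every action set has a Pareto $\epsilon$-kernel of size $O(\epsilon^{-\gamma-\eta})$.*

It suffices to show that, under any distribution on pairs $(a,\Theta)$, one action serves a fraction $\epsilon^{\gamma+o(1)}$ of the pairs. We follow the general plan of [6]. If the distribution concentrates on a small cell, we rescale that cell. Otherwise, a Fourier estimate carries an initial count of incidences from a coarse scale down to scale $\epsilon$.

The main difficulty is the initial count. With several objectives, the linear combination along which the distribution concentrates can change from cell to cell, so there is no fixed family of scales to search. Instead, we take a counterexample whose regularity exponents are extremal. Extremality produces a long chain of nested cells that are all as heavy as regularity allows. At some link of this chain, one objective becomes known while almost nothing is learned about the action. Induction on the number of objectives then supplies the initial count.

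### 3.1 Lower Bounds and Optimality

The lower bound uses a layered form of Behrend's sphere construction [4]. Sums of squares play a similar role in [13].

**Lemma 4** (Separation Modulo One). *Fix $n,r\ge1$ and $\eta>0$. For all large $V$, there are at least $V^{n(1-2^{-r})-\eta}$ pairs $(\xi_u,N_u)$, with $\xi_u\in[0,1]^n$ and $N_u\in\{0,\dots,V\}^{r\times n}$, such that*
$$\operatorname{dist}_\infty\big(N_u(\xi_{u'}-\xi_u),\mathbb Z^r\big)\ge V^{-\eta}\qquad(u\ne u').$$

We use convexity to separate actions in the direction normal to the frontier, and Lemma 4 in the $k-1$ directions along it. Since the second separation is periodic, it can be repeated across the whole frontier. This turns missed actions into lost volume. For $k\geq 2$, define
$$\delta=\min\{1,\sigma/\sqrt T\},\qquad \mathsf R(T,\sigma)=\max\big\{T^{-1/(k-1)},\ \delta\,(T\delta^{k-1})^{-1/\gamma}\big\}.$$

**Theorem 5** (Hypervolume Regret Lower Bound). *For $d>k\ge2$ and $\eta>0$, we have $R^\star(T,\sigma)=\Omega(T^{-\eta}\,\mathsf R(T,\sigma))$, uniformly in $\sigma$.*

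The same arguments give a purely geometric result. Its case $d=2$, $k=1$ is due to [6, 13].

**Corollary 6** (Minimal Distance Problem). *Let $d\ge\max\{d_0(k),k+1\}$. Consider points $p_i\in[0,1]^d$ and flats $F_i\ni p_i$ of codimension $k$ with $\operatorname{dist}(p_i,F_j)\ge\epsilon$ for all $i\ne j$. The largest possible number of such pairs is $\epsilon^{-d+(d-k)2^{-k}+o(1)}$.*

## 4 Multiobjective Stochastic Linear Bandits

After one batch of exploration, the objectives are known to accuracy about $\delta$. Only $O(\delta^{-(k-1)})$ cubes of side $\delta$ in objective space can then contain Pareto-optimal actions. The second batch plays a kernel for each of these cubes. The algorithm is given in Appendix A.

**Theorem 7** (Minimax Hypervolume Regret). *For $k\ge2$ and $d\ge d_0(k)$, uniformly in $\sigma\in(0,\infty]$,*
$$R^\star(T,\sigma)=T^{o(1)}\,\mathsf R(T,\sigma).$$
*Algorithm 1 attains this rate with two batches.*

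Thus uncertainty about the objectives affects the exponent exactly when $\delta$ is polynomially larger than $T^{-1/(k-1)}$. For $k=2$ and $\sigma=1$, we have $\gamma=(3d-2)/4$ and $\mathsf R=T^{-1/2-1/(2\gamma)}$, which gives Theorem 2.

## A Linear Bandit Algorithm

A barycentric spanner [3] consists of at most $d$ actions that express every action with coefficients in $[-1,1]$. We use these coefficients as coordinates. Then $\mathcal A\subseteq[-1,1]^d$, and the entries of $\Theta$ lie in $[-1,1]$.

**Algorithm 1** (ExploreThenKernel).

1. Play each spanner action $\lfloor T/2d\rfloor$ times. Let $\hat\Theta$ be the matrix of empirical means, clipped to $[-1,1]$.
2. For a large constant $C$, put $\bar\delta=C\max\{T^{-1/(k-1)},\min\{1,\sigma\sqrt{\log T/T}\}\}$. Group the actions by the grid cube of side $\bar\delta$ that contains $\hat\Theta a$.
3. On each diagonal of cubes in direction $\mathbf 1$, keep the four highest occupied cubes.
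4. Split the remaining rounds equally among the kept groups. In each group, play the kernel of Theorem 3 after the rescaling described in Section B.6.

## B Missing Proofs

In Sections B.1–B.4, put $n=d-k$ and $\tau=4(k-1)$, so that $n\ge\tau2^k$. All objects depend on a parameter $L\to\infty$, and we pass to subsequences freely. Every measure $\mu$ has finite support with $\log\log(2+|\operatorname{supp}\mu|)=o(L)$. A *body* is an ellipsoid centered at the origin. Sums and intersections of bodies are replaced by comparable inscribed ellipsoids, which only affects constants.

### B.1 Systems, Cells and Weights

Let $X$ be a Euclidean space of dimension $r+1$, let $e\in X$ be a unit vector, and let $\pi$ be the projection onto $e^\perp$. Let $W$ be either $X$ (the *active* case) or $e^\perp$ (the *passive* case). Write $B$ for the unit ball of $W$, and call $m=\dim W\le k$ the *rank*.

A *system* is a probability measure $\mu$ on triples $\omega=(x,z,Y)$, where $x$ lies in the unit ball $B^n$ of $\mathbb R^n$, $z\in X$ has $|\pi z|\le1$, and $Y:\mathbb R^n\to W$ has norm at most 1. The *height* $e\cdot z$ is unrestricted. For independent $\omega,\omega'\sim\mu$, put
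$$\Delta(\omega,\omega')=z'-z+Y(x'-x),\qquad \rho_t(\mu)=2^{rt}\,\Pr[\Delta\in2^{-t}B+\mathbb R_+e].$$

**Cells.** The *cell* with center $\omega_0$, integer level $i\ge0$ and body $K\subseteq B$ spanning $W$ is
$$\{\omega:\ |x-x_0|\le2^{-i},\ \ (Y-Y_0)B^n\subseteq K,\ \ \pi\Delta(\omega_0,\omega)\in2^{-i}\pi K\}.$$
Choose a linear map $A$ with $AK=B$, fixing $e$ in the passive case. The map
$$\omega\mapsto\big(2^i(x-x_0),\ 2^iA\Delta(\omega_0,\omega),\ A(Y-Y_0)\big)$$
turns $\mu$, conditioned on any subset $E$ of the cell, into a system with direction $Ae/|Ae|$. It replaces $\Delta$ by $2^iA\Delta$ and preserves cells. We write $\rho_t(E)$ for the value of $\rho_t$ in this rescaled system.

The identity
$$\Delta(\omega,\omega'')=\Delta(\omega,\omega')+\Delta(\omega',\omega'')+(Y-Y')(x''-x')$$
shows that the cells with given $(i,K)$ are the balls of a doubling quasi-metric. Fix a net of bodies up to bounded distortion. For each body in the net and each level, fix a boundedly overlapping cover by cells enlarged by a large constant. We call these *standard cells*. Any set contained in a bounded union of mutually intersecting cells with comparable parameters lies in one standard cell.

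Up to any fixed distortion, the number of bodies with semi-axes $2^{t_1},\dots,2^{t_m}$ is
$$O\big(2^{\sum_{l<l'}|t_l-t_{l'}|}\big).\tag{1}$$
Indeed, such a body is nearly preserved by the rotations near the identity whose off-diagonal entries are small multiples of $2^{-|t_l-t_{l'}|}$. Comparing Haar measures gives (1).

**Weights.** Let $2^{-j_1}\ge\dots\ge2^{-j_m}$ be the semi-axes of $K$, and define
$$J_p=j_1+\dots+j_p,\qquad J=J_m,\qquad \ell=ri+\log\frac{\operatorname{vol}\pi B}{\operatorname{vol}\pi K},$$
$$\phi_{\alpha,\beta}=\alpha i+\beta J+\ell+\tau\sum_{p<m}J_p.$$
The *depth* of a cell is $i+J$, and its *shape* is $(i,\ell,j_1,\dots,j_m)$, rounded to integers. When we pass to a cell of a rescaled cell, the quantities $i,J,\ell$ add. Each $J_p$ is superadditive, because the product of the $p$ largest singular values is submultiplicative. Hence $\phi_{\alpha,\beta}$ is superadditive.

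A system is *$(\alpha,\beta)$-regular to depth $D$ with defect $\Sigma$* if $\mu(C)\le2^{\Sigma-\phi_{\alpha,\beta}(C)}$ for every cell $C$ of depth at most $D$.

More generally, a *weight* is a function $\phi=\phi_0(i)+\beta J+\ell+\sum_{p<m}\tau_pJ_p$ with all $\tau_p\ge\tau$. Here the semi-axes may be measured against any fixed ellipsoid in place of $B$.

**Lemma 8.** *At a fixed level, every weight satisfies*
$$\phi(K\cap K')+\phi(K+K')\ge\phi(K)+\phi(K')-O(1).$$
*If $K$ and $K'$ have the same shape, then $\tau s$ may be added on the right, where $s=J(K\cap K')-J(K)$ is their distance.*

*Proof.* We suppress $O(1)$ errors. Simultaneous diagonalization gives $J(K\cap K')+J(K+K')=J(K)+J(K')$. The same identity in $e^\perp$ gives the inequality for $\ell$, since $\pi(K\cap K')\subseteq\pi K\cap\pi K'$.

Put $K_\theta=K+2^{-\theta}B$. Then $J(K_\theta)=\sum_l\min(j_l,\theta)$, so
$$J_p(K)=\max_\theta\,[J(K_\theta)-(m-p)\theta],$$
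with the maximum attained for $j_p\le\theta\le j_{p+1}$. We have $(K\cap K')_{\max(\theta,\theta')}\subseteq K_\theta\cap K'_{\theta'}$, and $(K+K')_{\min(\theta,\theta')}$ is comparable to $K_\theta+K'_{\theta'}$. Optimal choices of $\theta,\theta'$ give the inequality for each $J_p$.

If the shapes agree, take instead $\theta=\theta'=j_{p+1}$, which is optimal for both $J_p$ and $J_{p+1}$. This gives
$$J_p(K\cap K')+J_{p+1}(K+K')\ge J_p(K)+J_{p+1}(K).$$
Summing over $0\le p<m$ shows that $\sum_{p<m}J_p$ satisfies the inequality with excess at least $J(K)-J(K+K')=s$. ∎

The next lemma says that summing over all orientations costs essentially nothing. Its proof is a second-moment argument in the style of Córdoba [7].

**Lemma 9.** *Let $\mathcal C$ be a family of standard cells of one shape, with depth $O(L)$ and weight $\phi$. Suppose that $\mu(C)\le2^{\Sigma-\phi(C)}$ for all cells of the same level with body $K\cap K'$ or $K+K'$, where $K,K'$ occur in $\mathcal C$. Then*
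$$\sum_{C\in\mathcal C}\mu(C)^2\le2^{\Sigma-\phi+o(L)}.$$

*Proof.* After discarding cells of negligible mass and splitting into $O(L)$ classes, we may assume that all masses lie in $[w,2w]$. Put $R=\sum_C\mu(C)$. We must show $wR\le2^{\Sigma-\phi+o(L)}$. This is immediate if $R\le L^{O(1)}$, which covers the case $m\le1$.

By (1), at most $2^{\tau s/2}L^{O(1)}$ bodies of the net and of this shape lie within distance $s$ of a given one. Choose $s_0$ with $2^{\tau s_0/2}=R/L^{O(1)}$ so that pairs at distance at most $s_0$ contribute at most $R^2/2$ to the right side of
$$R^2\le\sum_{C,C'}\mu(C\cap C').$$

Fix $C$, with body $K$, and fix a body $K'$ at distance $s$. The cells with body $K'$ that meet $C$ lie in one enlarged cell with body $K+K'$. Hence there are $O(2^{\Sigma-\phi(K+K')}/w)$ of them, and each intersection has mass $O(2^{\Sigma-\phi(K\cap K')})$. Lemma 8 gives
$$R^2\le2^{o(L)}\,\frac Rw\sum_{s>s_0}2^{\tau s/2}\,\frac{2^{2\Sigma-2\phi-\tau s}}{w}\le\frac{2^{2\Sigma-2\phi+o(L)}}{w^2}.\qquad∎$$

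### B.2 Fourier Estimates

Put $G(\zeta)=\mathbb E\exp(\mathrm i\,\zeta\cdot\Delta)$. Write $\zeta=\zeta'+he$ with $\zeta'\perp e$. Let $\|\zeta\|$ be the norm of the restriction of $\zeta$ to $W$, and put $K_\zeta=\{v\in B:|\zeta\cdot v|\le1\}$.

Fix a body $\mathcal Z\subset e^\perp$. For each integer $s\ge0$, let $I_s(h)$ be the integral of $|G(\zeta'+he)|$ over those $\zeta'\in\mathcal Z$ with $2^{s-1}<\max(1,\|\zeta\|)\le2^s$. Put $\mathcal Z_s=\mathcal Z\cap2^s\pi B$. Let $P_s$ be the largest probability that $(x,\pi z)$ lies in a translate of $2^{-s}B^n\times\mathcal Z_s^\circ$, where $\circ$ denotes the polar body.

**Lemma 10.** *We have*
$$I_s(h)^2\lesssim2^{ns}\operatorname{vol}(\mathcal Z_s)\,P_s\sum_C2^{\ell(C)}\mu(C)^2,$$
*where $C$ ranges over the standard cells of level 0 whose body is comparable to $K_\zeta$ for some $\zeta$ in the domain of integration.*

*Proof.* Choose a smooth, compactly supported $\varphi$ on $\mathbb R^n$ such that $\hat\varphi(x)=\int\varphi(\xi)\exp(\mathrm i\,\xi\cdot x)\,d\xi$ has modulus at least $1/2$ on $B^n$. With $y=z+Yx$, we have $G(\zeta)=\int F(\xi,\zeta)U(\xi,\zeta)\,d\xi$, where
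$$F=\mathbb E\big[\hat\varphi(x)^{-1}\exp(\mathrm i\,\xi\cdot x+\mathrm i\,\zeta\cdot z)\big],\qquad U=\mathbb E\big[\exp(-\mathrm i\,\zeta\cdot y)\,\varphi(\xi-Y^\top\zeta)\big].$$
Only $|\xi|\lesssim2^s$ contributes. Apply Cauchy–Schwarz in $(\xi,\zeta')$. Majorizing the domain by a function with Fourier support in its polar and expanding the square gives $\iint|F|^2\lesssim2^{ns}\operatorname{vol}(\mathcal Z_s)P_s$.

To bound $\iint|U|^2$, put $\lambda=2^s/\max(1,|h|)$ in the active case and $\lambda=2^s$ in the passive case. Then $2^{\ell(K_\zeta)}\asymp\lambda$. Cover the domain of $\zeta'$ by radial tubes of width $\asymp1$ and length a small multiple of $\lambda$. The body $K_\zeta$ is constant on each tube up to bounded distortion, and each body arises from $O(1)$ tubes.

Fix a tube with center $\zeta_0$ and unit direction $v$. Insert a smooth majorant of the tube, and expand $\iint|U|^2$ over two samples $\omega,\tilde\omega$. A pair contributes only if $|(Y-\tilde Y)^\top\zeta_0|\lesssim1$. In that case $|(Y-\tilde Y)^\top v|\lesssim1/\lambda$, so the amplitude is smooth at scale $\lambda$ along the tube. Integrating by parts twice bounds the contribution of the pair by
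$$O\big(\lambda\,(1+\lambda|v\cdot(y-\tilde y)|)^{-2}\big).$$
Fixing $Y^\top\zeta_0$ to within 1 and $v\cdot y$ to within $1/\lambda$ confines $\omega$ to $O(1)$ cells with body $K_{\zeta_0}$. By Schur's test, the tube contributes $O(\lambda\sum\mu(C)^2)$, summed over the cells with that body. Now sum over tubes. ∎

**Lemma 11.** *Let $0<\eta\le1$, $t\asymp L$, $\Sigma\le\eta t/50$ and $2^t\pi B\subseteq\mathcal Z\subseteq2^{O(L)}\pi B$. Suppose that*
$$I_s(h)\le2^{\Sigma-\eta s/2+o(L)}\tag{2}$$
*for all $s$ and all $|h|\le2^t$, or all real $h$ in the passive case. If $\rho_t\ge2^{-\eta t/5}$, then every $v\in e^\perp$ with $|v|\le2^{-t}$ satisfies*
$$\Pr[\pi\Delta\in v+L^3\mathcal Z^\circ,\ e\cdot\Delta\ge0]\gtrsim\rho_t\operatorname{vol}(\mathcal Z^\circ).$$

*Proof.* In each dimension, fix a probability density $\psi$ that is positive on the unit ball, has Fourier support in the unit ball, and satisfies $\psi(w)\lesssim\exp(-c\sqrt{|w|})$. Let $\psi_{\mathcal E}$ be its rescaling with integral 1 and Fourier support in the body $\mathcal E$. We first choose a cutoff $\chi$ for the height.

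In the passive case, replace the heights by their ranks. In the active case, shorten every gap between consecutive heights to at most 4. These changes preserve the cells and the events under consideration. They also preserve the bound of Lemma 10, from which we always obtain (2), so we may make them at the outset. Thus $|e\cdot\Delta|\le H$ with $\log\log H=o(L)$.

In the passive case, let $\chi$ be a trapezoid equal to 1 on $[0,H]$ and to 0 outside $[-1,H+1]$. In the active case, Fourier inversion and (2) give
$$2^{rt}\Pr\big[|\pi\Delta|\le2^{-t},\ |e\cdot\Delta|\le2^{1-t/2}\big]\lesssim2^{-t/2}\!\int_{|h|\le2^{t/2}}\!\!2^{\Sigma+o(L)}(1+|h|)^{-\eta/2}\,dh\le2^{\Sigma-\eta t/4+o(L)},$$
which is $o(\rho_t)$. Here let $\chi$ be the indicator of $[2^{-t/2},H+1]$ convolved with $2^t\psi(2^t\,\cdot)$.

In both cases $0\le\chi\le1$ and $\|\hat\chi\|_1\le2^{o(L)}$. Moreover, the function
$$g_{\mathcal E}(v)=\mathbb E\big[\chi(e\cdot\Delta)\,\psi_{\mathcal E}(\pi\Delta-v)\big]$$
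satisfies $g_{2^t\pi B}(0)\gtrsim\rho_t$. The Fourier multipliers defining $g_{\mathcal Z}(v)$ and $g_{2^t\pi B}(0)$ differ by $O(\min\{1,2^{-t}|\zeta'|\})$. By (2), these two values differ by at most $2^{\Sigma-\eta t/2+o(L)}=o(\rho_t)$. Hence $g_{\mathcal Z}(v)\gtrsim\rho_t$.

Pairs outside the claimed event contribute less than any fixed power of $2^{-L}$, and $\psi_{\mathcal Z}\lesssim1/\operatorname{vol}(\mathcal Z^\circ)$. The claim follows. ∎

**Corollary 12.** *Let $\alpha+\beta\ge n+\eta$ with $0<\eta\le1$, and let $t\le t'$ both be of order $L$. Suppose that $\mu$ is $(\alpha,\beta)$-regular to depth $3t'$ with defect $\Sigma\le\eta t/50+o(L)$. If $\rho_t\ge2^{-\eta t/5}$, then $\rho_{t'}\ge2^{-o(L)}\rho_t$.*

*Proof.* Take $\mathcal Z=L^32^{t'}\pi B$. Regularity gives $P_s\lesssim2^{\Sigma-(\alpha+r)s}$. Lemma 9, applied to each of $L^{O(1)}$ shapes, bounds the sum in Lemma 10 by $2^{\Sigma-\beta s+o(L)}$. So (2) holds, and we apply Lemma 11 with $v=0$. ∎

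### B.3 The Incidence Theorem

**Theorem 13.** *Let $\alpha+\beta>n$. If $\mu$ is $(\alpha,\beta)$-regular to depth $3L$ with defect $o(L)$, then $\rho_L(\mu)\ge2^{-o(L)}$.*

*Proof.* We induct on the rank. In rank 0, $\rho_L$ is the probability that the second height is at least the first, so $\rho_L\ge1/2$. Suppose that the theorem holds below rank $m$ and fails in rank $m$, for a pair with $\alpha+\beta\ge n+\eta$ and $0<\eta\le1$.

**Step 1: an extremal counterexample.** Let $\mathcal B$ be the set of pairs with $\alpha+\beta\ge n+\eta$ for which some sequence of rank-$m$ systems is regular to depth $3L$ with defect $o(L)$ and has $\rho_L\le2^{-\eta L/5}$.

This set is nonempty. Indeed, if $\rho_L\le2^{-cL}$ with $0<c\le1$, then Corollary 12 gives $\rho_t<2^{-\eta t/5}$ at $t=cL$. It is closed by a diagonal argument. It is also bounded: a system is covered by $O(2^{nL+\ell})$ cells with parameters $(L,B)$, and likewise with parameters $(0,K_\zeta)$ for $\|\zeta\|=2^L$, so $\alpha,\beta\le n$.

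Choose $(\alpha,\beta)\in\mathcal B$ to maximize $\alpha+\beta$ and, subject to that, $\beta$. Fix a corresponding sequence $\mu$, and write $\phi=\phi_{\alpha,\beta}$.

A *cover* is a family of disjoint sets, called pieces, of total mass $2^{-o(L)}$. Each piece is assigned a cell containing it. The cells must have one shape, and the pieces must have the same mass $w$ up to a factor 2. The *surplus* of the cover is $\Sigma=\log(1/w)-\phi$.

Regularity gives $\Sigma\ge-o(L)$. By superadditivity, every rescaled piece is regular with defect $\Sigma+o(L)$. There are only $L^{O(1)}$ shapes and relevant dyadic masses, so pigeonholing restores uniformity whenever needed. In particular, restricting a cover to a subset of mass $2^{-o(L)}$ and discarding small pieces changes its surplus by $o(L)$. A *refinement* of a cover has pieces inside the old pieces, bodies inside the old bodies, and level at least the old level.

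Below, all lengths $t$ are of order $L$. All lengths, depths and surpluses stay below $c_0L$ for a small constant $c_0$. We claim that every piece $E$ satisfies
$$\rho_t(E)<2^{-\eta t/5}\qquad\text{whenever }\Sigma\le\eta t/50.\tag{3}$$
Otherwise, Corollary 12 applied in $E$ gives $\rho_{L/2}(\mu)\ge\mu(E)^2\rho_{L/2}(E)\ge2^{-O(c_0)L}$. A second application gives $\rho_L(\mu)\ge2^{-O(c_0)L}$, contrary to the choice of $\mu$.

**Step 2: three operations on covers.** Put $M=200/\eta$.

*(a) Move.* Let $(\alpha',\beta')\notin\mathcal B$ with $\alpha'+\beta'\ge n+\eta$. There is $\kappa>0$ such that every cover with surplus $\Sigma\le t/M$ has a refinement whose increments $i',J'$ satisfy $i'+J'\le t$, and whose surplus is at most
$$\Sigma+(\alpha'-\alpha)i'+(\beta'-\beta)J'-\kappa t+o(L).\tag{4}$$

To see this, note that $(\alpha',\beta')\notin\mathcal B$ and a diagonal argument give $\kappa>0$ with the following property. For large $t$, every system with $\rho_{t/3}\le2^{-\eta t/15}$ has a cell of depth at most $t$ and mass at least $2^{\kappa t-\phi_{\alpha',\beta'}}$. By (3), we can remove such cells from each piece until half of its mass is used. Pigeonholing and superadditivity give (4).

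*(b) Extension.* For every $\theta>0$ there is $\theta'>0$ with the following property. If $\Sigma\le\theta't$ and $0\le u\le t$ is an integer, then some refinement has $i'=u$, $J'\le u+\theta t$ and surplus at most $\theta t$.

Take $b>0$ small and $\theta'=b^2$. The pair $(\alpha+b+b^2,\beta-b)$ lies outside $\mathcal B$. Apply (a) to it repeatedly, with length $t_1=4Mbt$, as long as the total level increment is at most $u-t_1$. After $q$ moves, the current surplus and the total increment $J'$ satisfy
$$\Sigma+bJ'+q\kappa t_1\le bu+2b^2t+o(L).$$
Hence each move is permitted, there are boundedly many moves, and $J'\le u+3bt$. Finally, subdivide the pieces to reach level increment exactly $u$. This adds $O(t_1)$ to the surplus.

*(c) Join.* Two covers of the same set and the same level, with surpluses $\Sigma$ and $\Sigma'$, have a common refinement at that level with surplus at most $\Sigma+\Sigma'+o(L)$.

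Intersect the pieces, assign the bodies $K\cap K'$, and split each intersection into $O(1)$ parts that fit in cells. By pigeonholing, fix the shapes of $K\cap K'$ and $K+K'$, with weights $\phi_\cap$ and $\phi_+$. By Lemma 9 and Markov's inequality, we may also assume that for every remaining point, the standard cells of the latter shape containing it have total mass at most $2^{-\phi_++o(L)}$.

Two intersecting pieces lie in one such cell. If the piece masses are $w$ and $w'$, each piece of the first cover therefore meets at most $2^{-\phi_++o(L)}/w'$ pieces of the second. There are thus at most $2^{-\phi_++o(L)}/(ww')$ intersections. Discard the small ones. Lemma 8 now gives the claimed surplus.

**Step 3: a long chain.** We claim that for every $N\ge0$ and $\nu>0$, there is $\theta>0$ with the following property. Every cover $\mathcal P$ with surplus at most $\theta t$ has successive refinements $\mathcal P_0,\dots,\mathcal P_N$, all of one level and deeper than $\mathcal P$ by at most $t$, such that for some $D\in[\theta t,t]$,
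$$J(\mathcal P_{q+1})\ge J(\mathcal P_q)+D\quad(q<N),\qquad\Sigma(\mathcal P_q)\le\nu D\quad(q\le N).\tag{5}$$

The case $N=0$ is trivial. Let $\theta_1$ be the constant for $(N,\nu/3)$. Choose $b$ small in terms of $\nu$ and $\theta_1$, and then choose $\theta$ small in terms of $b$.

By the maximality of $\beta$, the pair $(\alpha-b,\beta+b)$ lies outside $\mathcal B$. Apply (a) with length $t/10$ to obtain a refinement $\mathcal Q$, and put $g=J'-i'$. Since surpluses are at least $-o(L)$, (4) gives
$$g\ge\kappa t/(30b),\qquad\Sigma(\mathcal Q)\le bg.$$

Restrict $\mathcal P$ to the set covered by $\mathcal Q$, and use (b) to extend it to the level of $\mathcal Q$. For small enough $\theta$, the result $\mathcal P'$ has $J(\mathcal P')\le J(\mathcal Q)-g/2$ and surplus at most $\theta_1g/10$. Apply the claim for $N$ to $\mathcal P'$ with length $g/10$. This gives $\mathcal P_0,\dots,\mathcal P_N$ and $D\in[\theta_1g/10,g/10]$.

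Now restrict $\mathcal Q$ to the set covered by $\mathcal P_N$, and extend it to the level of $\mathcal P_N$. Since $b$ is small, (b) keeps its surplus below $\nu\theta_1g/30\le\nu D/3$. Let $\mathcal P_{N+1}$ be its join with $\mathcal P_N$. This cover has surplus at most $\nu D$, and $J(\mathcal P_{N+1})\ge J(\mathcal Q)\ge J(\mathcal P_N)+D$. The claim follows.

**Step 4: choosing a link.** Take $N$ large and $\nu$ small. Apply Step 3 to the trivial cover, with length a small multiple of $L$. From now on, $t=D/(2m)$.

In each piece of $\mathcal P_q$, divide the rescaled coordinates $(x,\pi z)$ into cubes of side $2^{-t}$, which we call *$q$-boxes*. All the covers have the same level, so we can use a single grid for $x$. On a set $\Omega$ of mass $2^{-o(L)}$ covered by $\mathcal P_N$, the $q$-box of every point has mass $\asymp2^{-Z_q}$ relative to its piece, where $0\le Z_q\le(n+r)t+o(L)$. Choose $q$ with
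$$Z_q-Z_{q+1}\le(n+r)t/N+o(L).\tag{6}$$

Delete a point from $\Omega$ if less than a fraction $\mu(\Omega)/2$ of its $q$-box is at least as high as it, in the coordinates of its piece of $\mathcal P_q$. This deletes at most half the mass of $\Omega$. Then discard the pieces of $\mathcal P_{q+1}$ in which the relative mass of $\Omega$ is below $\mu(\Omega)/2$.

**Step 5: lowering the rank.** Let $E_1$ be a remaining piece of $\mathcal P_{q+1}$, contained in the piece $E_0$ of $\mathcal P_q$. In the coordinates of $E_1$, the ball $2^{-t}B$ of $E_0$ becomes a body $Q\supseteq2^{-t}B$. By (5), $Q$ contains $2^tu$ for some unit vector $u$. We form a system of rank $m-1$ from $E_1\cap\Omega$ as follows.

- If $|\pi u|\ge2^{-t}$, project $z$, $Y$ and $e$ onto $u^\perp$, and normalize $e$. The new system has $r'=r-1$.
- If $|\pi u|<2^{-t}$, replace $Y$ by $\pi Y$. The new system is passive and has $r'=r$.

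The new system is $(\alpha,\beta)$-regular to depth $3t$ with defect $\nu D+o(L)$. Indeed, consider one of its cells, with parameters $(i,K')$. Extend $K'$ by a unit axis in the removed direction to get a body $K$. Comparing volumes in $e^\perp$, the cell is covered by $O(2^{\ell-\ell'})$ old cells with parameters $(i,K)$. The two weights differ by $\ell-\ell'+O(1)$.

Call $(\omega,\omega'')$ *incident* if it satisfies the event defining $\rho_t$ in the new system. By the induction hypothesis and a diagonal argument, if $\nu$ is small enough then a random pair is incident with probability at least $2^{-r't-\eta t/20}$.

Every incident pair has $\Delta(\omega,\omega'')\in O(1)Q+\mathbb R_+e$. In the first case this holds because $\pi\Delta$ is bounded, so the discarded multiple of $u$ has length $O(2^t)$. In the second case $e\in O(1)Q$, and replacing $Y$ changed $\Delta$ by only $O(1)e$.

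**Step 6: the contradiction.** Fix $\omega\in E_1\cap\Omega$, and let $p(\omega)$ be the fraction of $\omega''\in E_1\cap\Omega$ incident to it. Those with $x''$ in a given grid cube lie in $O(2^{(r-r')t})$ of the $(q+1)$-boxes. They therefore meet at least
$$p(\omega)\,2^{Z_{q+1}-(r-r')t-o(L)}$$
different grid cubes in $x$, and hence at least that many $q$-boxes.

Choose one incident $\omega''$ in each of these $q$-boxes. If $\omega'$ is in the same box and is at least as high, then in the coordinates of $E_0$,
$$\Delta(\omega,\omega')=\Delta(\omega,\omega'')+(z'-z'')+Y(x'-x'')\in O(2^{-t})B+\mathbb R_+e.$$
By Step 4, each box supplies such points $\omega'$ with mass $2^{-Z_q-o(L)}$ relative to $E_0$. Averaging over $\omega$ and over pieces, and using (6), we find a piece $E_0$ with
$$\rho_{t-O(1)}(E_0)\ge2^{-\eta t/20-(n+r)t/N-o(L)}.$$
For large $N$ and small $\nu$, this contradicts (3). ∎

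### B.4 Proof of the Kernel Upper Bound

In this section the required accuracy is normalized to 1. Let $B_X$ be the unit ball of $X$, and let $s_1(K)\ge s_2(K)\ge\cdots$ be the semi-axes of a possibly degenerate body. Fix $0<\eta\le1$, put $c_l=n2^{-l}+\eta$, and define
$$\Phi(K)=\sum_l\log^+s_l(\pi K)+\sum_lc_l\log^+s_l(K).$$

**Proposition 14.** *Let $K_0\subseteq2^{O(L)}B_X$ have rank at most $k$. Let $\mu$ be supported on triples with $|x|\le1$, $YB^n\subseteq K_0$ and $\pi z\in\pi K_0+\pi B_X$. Then some $\omega'\in\operatorname{supp}\mu$ satisfies*
$$\mu\{\omega:\Delta(\omega,\omega')\in2^{o(L)}B_X+\mathbb R_+e\}\ge2^{-\Phi(K_0)-o(L)}.$$

*Proof.* We induct on $\dim X+\operatorname{rank}K_0$. Use cells with bodies $K\subseteq K_0$, and relax their last condition to $\pi\Delta\in2^{-i}\pi K+\pi B_X$. Choose a cell that maximizes $\mu(C)2^{-\Phi(2^{-i}K)}$ up to a factor 2. Condition on it, and apply
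$$\omega\mapsto\big(2^i(x-x_0),\ \Delta(\omega_0,\omega),\ 2^{-i}(Y-Y_0)\big).$$
This preserves $\Delta$ and replaces $K_0$ by $2^{-i}K$. It suffices to treat the new measure, in which every cell satisfies
$$\mu(C)\le2^{\,1+\Phi(2^{-i}K)-\Phi(K_0)}.\tag{7}$$

*Case 1: $r\ge1$ and $s_r(\pi K_0)\le2^{o(L)}$.* Some unit vector $\zeta\perp e$ has $|\zeta\cdot\Delta|\le2^{o(L)}$ for all pairs. Project everything onto $\zeta^\perp$. This does not increase $\Phi$, and induction applies.

*Case 2: $K_0$ has rank $r+1$ and $s_{r+1}(K_0)\le2^{o(L)}$.* Remove from each $Y$ its component along the shortest axis of $K_0$. This changes $\Delta$ by at most $2^{o(L)}$. Restricting to a set of mass $2^{-o(L)}$ and translating $z$ restores the hypothesis on $\pi z$. Induction applies again.

*Case 3: neither holds.* Now $K_0$ has rank $m\in\{r,r+1\}$. All $m$ semi-axes of $K_0$ and all $r$ semi-axes of $\pi K_0$ exceed $2^{4t}$ for some $t\asymp L$. If $m=0$, take the highest $\omega'$. Otherwise, a linear change of coordinates taking $2K_0$ to $B$ gives an active or passive system.

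Write $L_l=\log s_l(K_0)$. For cells of depth at most $3t$, no $\log^+$ in (7) is truncated. Since $c_l-c_{l+1}\ge n2^{-k}\ge\tau$ for $l<m$, summation by parts and superadditivity show that the system is regular to depth $3t$ with defect $O(1)$, for
$$\alpha=c_1+\dots+c_m,\qquad\beta=c_m.$$
Here $\alpha+\beta>n$, so Theorem 13 gives $\rho_t\ge2^{-o(L)}$.

Let $\mathcal Z$ consist of the frequencies annihilating $e$ whose original norm is at most 1. We verify (2). Applying (7) with parameters $(s,K_0)$ gives
$$\operatorname{vol}(\mathcal Z_s)P_s\lesssim2^{-\sum_lc_l\min(s,L_l)}.$$

The bodies $K_\zeta$ in Lemma 10, their pairwise intersections and their projections under $\pi$ all have original semi-axes $\gtrsim1$. So no truncation occurs for them either. On these bodies, $\Phi(K_0)-\Phi(K)$ is a weight, with semi-axes measured against the original unit ball. Put $\Delta_l=L_l-\log s_l(K_\zeta)$. By Lemma 9, each shape contributes at most $2^{-\sum_lc_l\Delta_l+o(L)}$ to the sum in Lemma 10.

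The quadratic form of $K_\zeta$ is a rank-one update of that of $K_0$. Volume comparison and interlacing give, up to $O(1)$ errors,
$$\sum_l\Delta_l=s,\qquad\sum_{l'\ge l}\Delta_{l'}\le\min(s,L_l).$$
Consequently,
$$\sum_lc_l\big(\min(s,L_l)+\Delta_l\big)\ge\sum_l\Delta_l\,(c_1+\dots+c_l+c_l)-O(1)\ge(n+\eta)s-O(1).$$
This proves (2) with $\Sigma=0$.

Apply Lemma 11 and return to the original coordinates. For every $v\in e^\perp$ with $|v|\le L^3$, with probability at least $2^{-\Phi(K_0)-o(L)}$,
$$\pi\Delta\in v+L^3\pi B_X\qquad\text{and}\qquad e\cdot\Delta\ge f(\pi\Delta).$$
Here $f$ is a linear functional determined by the change of coordinates. Choose $v$ so that $f\ge0$ on $v+L^3\pi B_X$. Then $\Delta\in2L^3B_X+\mathbb R_+e$, and averaging over $\omega'$ finishes the proof. ∎

*Proof of Theorem 3.* Put $L=\log(1/\epsilon)$. Take an $\epsilon$-net in $\mathcal A$. Take also an $O(\epsilon)$-net for the admissible matrices, consisting of matrices whose singular values are at least $\epsilon$. This gives $2^{O(L)}$ pairs $(a,\Theta)$. Consider the uniform distribution on any nonempty set of these pairs.

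Choosing $k$ columns of largest absolute determinant writes $\Theta a=U(z+Yx)$, where $a=(z,x)$. By Cramer's rule, $Y$ has entries in $[-1,1]$. The singular values of $U$ therefore lie between $\Omega(\epsilon)$ and $O(1)$. Pigeonhole the choice of columns and the dyadic sizes of these singular values. By (1), there is a matrix $U_0$ such that a fraction at least $2^{-o(L)}|\det U_0|^{k-1}$ of the pairs have
$$\|UU_0^{-1}-I\|\le1/(2\sqrt k).$$

Apply Proposition 14 to the triples $(x,U_0z/\epsilon,U_0Y/\epsilon)$, with $e=\mathbf 1/\sqrt k$ and $K_0=O(1/\epsilon)\,U_0B_X$. Since $c_l\ge k-1$ for $l\le k$,
$$\Phi(K_0)\le(\gamma+k\eta)L+(k-1)\log|\det U_0|+O(1).$$
The determinant factors cancel. Also, $UU_0^{-1}e$ has positive coordinates. So one action $a'$ satisfies $\Theta a'\ge\Theta a-\epsilon^{1-\eta}\mathbf 1$ for a fraction $\epsilon^{\gamma+k\eta+o(1)}$ of the pairs.

Greedily choose the action that serves the most remaining pairs. All pairs are served after $\epsilon^{-\gamma-k\eta-o(1)}$ steps, and the chosen actions form an $O(\epsilon^{1-\eta})$-kernel. Since $\eta$ is arbitrary, the theorem follows. ∎

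### B.5 Proofs of the Lower Bounds

*Proof of Lemma 4.* Fix a large integer $D$ and put $N=nD$. For a large integer $p$, let
$$p_l=p^{2^{l-1}},\qquad P=p^{2^r},\qquad b_l=\prod_{l<s\le r}8p_s,\qquad q=16N8^rP.$$
Consider tuples $u=(u^1,\dots,u^r)$ with $u^l\in\{0,\dots,p_l-1\}^N$, and keep those with the most common Gram matrix. At least $\Omega(P^{N(1-2^{-r})-r^2})$ tuples remain. Put $w=\sum_lb_lu^l$. Index coordinates by $(c,j)$ with $1\le c\le n$ and $0\le j<D$, and define
$$(\xi_u)_c=\sum_jw_{c,j}\,q^{-j-1},\qquad(N_u)_{l,c}=\sum_ju^l_{c,j}\,q^j.$$

Suppose that $u$ and $u'$ first differ in layer $l$, and put $v=u'^l-u^l$. Equality of the Gram matrices gives
$$\langle u^l,w-w'\rangle=\tfrac12b_l|v|^2+\sum_{s>l}b_s\langle v,u'^s\rangle.$$
Since $\|v\|_1\le|v|^2$ and $\sum_{s>l}b_sp_s\le b_l/7$, this integer is positive.

Every product of an entry of $u^l$ with an entry of $w-w'$ has absolute value at most $2b_lp_l^2\le q/(8N)$. In particular, $\langle u^l,w-w'\rangle\le q/8$. Expand the $l$-th coordinate of $N_u(\xi_u-\xi_{u'})$. Terms with a nonnegative power of $q$ are integers, and terms with power at most $-2$ total at most $1/(4q)$ in absolute value. The remaining terms sum to $\langle u^l,w-w'\rangle/q$. The distance to the integers is thus at least $3/(4q)$.

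Take $p$ maximal subject to $q^D\le V$. Then $P\asymp q\asymp V^{1/D}$, and the lemma follows for large $D$. ∎

*Proof of Theorem 5.* Apply Lemma 4 with $n=d-k$ and $r=k-1$. A *class* is a pair $(g,u)$ with $g\in\{1,\dots,V\}^n$. Define
$$x_{g,u}=\frac{3g+\xi_u}V,\qquad h_{g,u}=3|g|^2-2Vg\cdot x_{g,u},\qquad Y_{g,u}=\begin{pmatrix}VN_u\\2Vg^\top\end{pmatrix}.$$
Let $\epsilon=\delta/V^2$ and $R(v,h)=(v,\,h-\sum_lv_l)$. The class $(g,u)$ contains one action for each $\mathbf m\in\{1,\dots,\lceil1/\epsilon\rceil\}^{k-1}$, and has its own objective matrix:
$$a=c\,\big(\epsilon R(\mathbf m,h_{g,u}),\ x_{g,u}\big),\qquad\Theta_{g,u}=c\,[\,I,\ \epsilon RY_{g,u}\,].$$
For a small constant $c$, these satisfy the norm constraints. With $\Theta_0=c[I,0]$, they also satisfy $|(\Theta_{g,u}-\Theta_0)a'|\le\delta/10$ for every action $a'$.

Under $\Theta_{g,u}$, the action indexed by $(g',u',\mathbf m')$ has objective vector
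$$c^2\epsilon\,R\Big(\mathbf m'+3N_ug'+N_u\xi_{u'},\ \ 3|g|^2-3|g-g'|^2+2(g-g')\cdot\xi_{u'}\Big).$$
Its coordinate sum is $3c^2\epsilon|g|^2$ if $g'=g$, and is smaller by at least $c^2\epsilon$ otherwise.

Let $y$ be the objective vector of an action in class $(g,u)$. Consider the open cube of side $b=c^2\epsilon V^{-\eta}/k$ with top corner $y$, and suppose that an objective vector $y'$ dominates a point of this cube. Then $y'>y-b\mathbf 1$, while the coordinate sum of $y'$ is at most that of $y$. This forces $g'=g$ and $\|y'-y\|_\infty<kb$. Lemma 4 then gives $u'=u$, and hence $\mathbf m'=\mathbf m$. So each such cube is dominated only by its own action. Missing half of the true class therefore costs regret $\Omega(\epsilon V^{-k\eta})$.

Suppose first that $T\delta^{k-1}\ge1$. There are at least $V^{2\gamma-\eta}\delta^{-(k-1)}$ actions in total. Choose $V\asymp(T\delta^{k-1})^{1/(2\gamma-\eta)}$ so that this is at least $100T$. Under $\Theta_0$, some class has probability at most $1/50$ of having half its actions played. The relative entropy between the histories under $\Theta_0$ and under the matrix of that class is at most $T\delta^2/(200\sigma^2)\le1/200$. By Pinsker's inequality, the learner misses half of the true class with probability at least $0.9$. Its expected regret is $\Omega(\delta V^{-2-k\eta})$, which is the claimed bound after adjusting $\eta$.

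If $T\delta^{k-1}<1$, use a single class with constant $V$ and $\epsilon=(2T)^{-1/(k-1)}$. This gives regret $\Omega(T^{-1/(k-1)})$, as in the packing bound of [16]. ∎

**Remark.** Omit the coordinate $h$ and the variable $g$, so that the objective vectors are multiples of $R(\mathbf m'+N_u\xi_{u'},0)$. One more coordinate is then available for $\xi$. The same proof gives the kernel exponent $k-1+(1-2^{1-k})(d-k+1)$ as a lower bound. This exceeds $\gamma$ exactly when $d<2^k+k-2$.

*Proof of Corollary 6.* After permuting coordinates, a constant fraction of the flats have the form $z+Yx=\text{const}$ with bounded $Y$. Rescale $z$ and $Y$ by $\epsilon^{-1-\eta}$, and apply Proposition 14 with $r=k$ and all heights zero. Some point lies at distance less than $\epsilon$ from a fraction $\epsilon^{\gamma+1+O(\eta)}$ of the flats. Only its own flat can be that close, so there are at most $\epsilon^{-\gamma-1-O(\eta)}$ pairs.

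For the lower bound, apply Lemma 4 with $n=d-k$ and $r=k$. Through each point $(\mathbf m/V,\xi_u)$ with $\mathbf m\in\{1,\dots,V\}^k$, take the flat on which $z+N_ux/V$ is constant. This gives $V^{\gamma+1-\eta}$ pairs with separation $\Omega(V^{-1-\eta})$. Finally, $\gamma+1=d-(d-k)2^{-k}$. ∎

### B.6 Proofs for Linear Bandits

*Proof of Theorem 7.* The lower bound is Theorem 5. For the upper bound, Gaussian concentration shows that, with probability at least $1-1/T$, every entry of $\Theta-\hat\Theta$ has absolute value at most $\bar\delta/d$. The failure event contributes $O(1/T)$ to the regret.

On the good event, every action discarded in step 3 of Algorithm 1 is dominated by any action in the highest occupied cube of its diagonal. There are $O(\bar\delta^{-(k-1)})$ kept groups. For large $C$, each therefore receives $N=\Omega(T\bar\delta^{k-1})$ rounds, with $N\ge1$.

Translate a group so that it contains the origin. Stretch each right singular direction of $\hat\Theta$ with singular value $s$ by the factor $\max\{1,s/\bar\delta\}$. Since $\hat\Theta a$ varies by $O(\bar\delta)$ within the group, the group remains bounded. In the new coordinates, $\Theta/\bar\delta$ is also bounded. Theorem 3 therefore gives at most $N$ actions that approximately dominate the group with error
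$$O\big(\bar\delta\,N^{-1/(\gamma+\eta)}\big).$$
The union of these sets approximately dominates $\mathcal A$ with the same error, so its hypervolume regret is of the same order. Substituting $\bar\delta$ and letting $\eta\to0$ gives $T^{o(1)}\,\mathsf R(T,\sigma)$. ∎
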